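\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath,bm}
\renewcommand{\baselinestretch}{1.25}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\bt}{\bm{\beta}^t}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\bc}{\hat{\bm{\beta}}_{\alpha_n}}

\begin{document}

\begin{center}
{\large \bf A short proof of the consistency of the\\ constrained minimum criterion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract: The constrained minimum criterion of Tsao selects the smallest linear model that a likelihood ratio test does not reject. Its consistency has been proved by showing that a confidence region shrinks uniformly to the true parameter. We give a proof that needs no confidence region, no asymptotic normality and no law of large numbers for the variance estimator. For each active variable, a single normal random variable rejects all models that omit it, and Markov's inequality bounds the chance that it fails to do so. The argument also yields a finite-sample error bound and the exact limiting probability of correct selection at a fixed level.

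\bigskip

\noindent {\bf Keywords:} Best subset selection; Constrained minimum criterion; Extra sum of squares; Model selection consistency.

\section{Introduction}

Let the data follow the Gaussian linear model
\begin{equation}
\y=\X\bt+\be, \qquad \be\sim N(\mathbf{0},\sigma^2\mathbf{I}), \label{model}
\end{equation}
where $\sigma>0$, $\bt=(\beta^t_0,\dots,\beta^t_p)^T$, and $\X=[\mathbf{1},\mathbf{x}_1,\dots,\mathbf{x}_p]$ is a non-random $n\times q$ matrix of rank $q=p+1<n$. A model is a set $M\subseteq\{1,\dots,p\}$ of variables, fitted together with the intercept. We write $\bh_M$ for its least squares estimator, padded with zeros to length $q$, and $\bh$ for that of the full model. The aim is to find the true model $S=\{i\geq 1:\beta^t_i\neq 0\}$, whose members are called active.

Tsao (2021) proposed the following rule. For $\bb\in\mathbb{R}^q$, put
\[
R(\bb)=\|\y-\X\bb\|_2^2,\qquad
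\hat\sigma^2=\frac{R(\bh)}{n-q},\qquad
\lambda(\bb)=\frac{R(\bb)-R(\bh)}{\hat\sigma^2}.
\]
Given a level $\alpha_n\in(0,1)$, let $\kappa_n=qF_{1-\alpha_n,q,n-q}$, where $F_{1-\alpha_n,q,n-q}$ is the $1-\alpha_n$ quantile of the $F_{q,n-q}$ distribution. Call $M$ \emph{accepted} if $\lambda(\bh_M)\leq\kappa_n$; the full model always is. The constrained minimum criterion (\textsc{cmc}) solves
\begin{equation}
\underset{M}{\text{minimize}}\ \|\bh_M\|_0 \quad\text{subject to}\quad \lambda(\bh_M)\leq\kappa_n, \label{cmc}
\end{equation}
breaking ties by likelihood. We denote the solution by $\bc$. Every fitted coefficient is a non-degenerate normal variable, so $\|\bh_M\|_0=|M|+1$ almost surely. The \textsc{cmc} thus selects a smallest accepted model.

The main theorem of Tsao (2021) states that the \textsc{cmc} is consistent for both estimation and selection. Its proof identifies $\{\bb:\lambda(\bb)\leq\kappa_n\}$ with an ellipsoid, shrinks the ellipsoid to its centre using the consistency of $\hat\sigma^2$, and locates the centre using the asymptotic normality of $\bh$. This gives estimation consistency. A uniform version of the argument then excludes underfitted models. The later proofs known to us (Tsao, 2024a, 2024b) cover more general regression models and follow the same route, with the shrinking of the region taken as an assumption. In related work, Aitkin (1974) studied the subsets that pass a simultaneous test against the full model. Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019) studied confidence sets of models, and excluded underfitted models through their non-central test statistics.

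Here we replace the analysis of the region by one scalar inequality for each active variable. Selection consistency follows directly, and estimation consistency is then inherited from the least squares fit of the true model. The inequality is classical: omitting $\mathbf{x}_i$ costs at least the extra sum of squares due to $\mathbf{x}_i$ in the full model. Bounds of this kind prune the subset searches of Beale, Kendall and Mann (1967), Hocking and Leslie (1967) and Furnival and Wilson (1974). Divided by $\hat\sigma^2$, this extra sum of squares is the squared $t$ statistic of $\mathbf{x}_i$, and thresholding such statistics is itself a consistent selection method (Bauer, P\"otscher and Hackl, 1988; see also the kick-one-off methods in Bai, Fujikoshi and Hu, 2018). Our contribution is to use the inequality to prove Tsao's theorem. We keep one step of the original proof, namely that the true model is accepted whenever $\lambda(\bt)\leq\kappa_n$.

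Section 2 states the theorem, Section 3 applies the argument to a fixed level, and Section 4 contains some remarks. The proofs are in the Appendix.

\section{Consistency of the constrained minimum criterion}

Let $p$, $\bt$ and $\sigma$ be fixed as $n\to\infty$, and assume that
\begin{equation}
D_n=n^{-1}\X^T\X\rightarrow D, \qquad D \text{ positive definite}. \label{design}
\end{equation}
The smallest eigenvalue $\mu_n$ of $D_n$ then has a positive limit.

\begin{thm}[Tsao, 2021] \label{thm1}
Assume (\ref{design}). If $\alpha_n\to 0$ and $F_{1-\alpha_n,q,n-q}=o(n)$, then
\[
\bc\stackrel{p}{\longrightarrow}\bt
\qquad\text{and}\qquad
P(\bc=\bh_S)\rightarrow 1 .
\]
\end{thm}

The original statement also requires the largest squared row norm of $\X$ to be $o(n)$. We do not use that condition, so Theorem \ref{thm1} contains the original statement in full.

The proof shows that, for every $n>q$ and every level $\alpha_n$,
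\begin{equation}
P(\bc\neq\bh_S)\leq\alpha_n+\delta_n,
\qquad
\delta_n=\frac{\sigma(1+\sqrt{\kappa_n})}{\sqrt{n\mu_n}}\sum_{i\in S}\frac{1}{|\beta^t_i|}. \label{bound}
\end{equation}
Each condition on the level controls one term. The term $\alpha_n$ bounds the chance of rejecting the true model. The term $\delta_n$, which tends to zero when $\kappa_n=o(n)$, bounds the chance of accepting any underfitted model.

\section{Application to a fixed $\alpha$-level}

Tsao (2021) observed that the \textsc{cmc} is accurate in large samples even when the level is not small, and left the explanation for future work. For the exact likelihood ratio version of the criterion, Tsao (2024a) proved the asymptotic lower bound $1-\alpha$ for the probability of correct selection, and reported that it is loose. For the criterion (\ref{cmc}), our proof gives the limit itself. Let $\chi^2_{1-\alpha,q}$ be the $1-\alpha$ quantile of the $\chi^2_q$ distribution.

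\begin{cor} \label{cor1}
Assume (\ref{design}), let $\alpha_n=\alpha\in(0,1)$ be fixed, and suppose there are $r=p-|S|\geq1$ inactive variables. Then
\[
P(\bc=\bh_S)\rightarrow P(\chi^2_r\leq\chi^2_{1-\alpha,q}).
\]
\end{cor}

The cutoff is calibrated for $q$ degrees of freedom, while the statistic of the true model has only $r$. For example, in Tsao's simulation setting with $p=20$ and $r=10$, the levels $\alpha=0.9$, $0.5$ and $0.1$ give limits of about $0.79$, $0.97$ and $0.999$.

\section{Concluding remarks}

The proof treats the $|S|$ active variables one at a time, so it involves neither a supremum over parameter vectors nor a sum over models. The bound (\ref{bound}) does not use (\ref{design}). It therefore also gives selection consistency for a growing number of variables, shrinking coefficients or increasingly collinear designs, whenever $\alpha_n+\delta_n\to0$. We have not tried to make the bound sharp.

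The argument does rely on the geometry of least squares. It does not replace the confidence region approach of Tsao (2024a, 2024b) for generalized linear models.

\section*{Appendix}

We first recall why the test has level $\alpha_n$. If $\mathbf{H}$ is the orthogonal projection onto the column space of $\X$, then $R(\bt)-R(\bh)=\|\mathbf{H}\be\|_2^2$ and $R(\bh)=\|(\mathbf{I}-\mathbf{H})\be\|_2^2$. These are independent $\sigma^2\chi^2_q$ and $\sigma^2\chi^2_{n-q}$ variables, so
\begin{equation}
P\{\lambda(\bt)\leq\kappa_n\}=1-\alpha_n
\qquad\text{and}\qquad
E\hat\sigma^2=\sigma^2. \label{facts}
\end{equation}

\medskip

\noindent {\bf Proof of Theorem \ref{thm1}.}
Fix $i\in S$. Write the residual of $\mathbf{x}_i$ on the other columns of $\X$ as $d\bu$, with $d>0$ and $\|\bu\|_2=1$. Then $\bu^T\X\bb=d\,b_i$ for every $\bb$. Also $d^2\geq n\mu_n$, since $d\bu=\X\mathbf{a}$ for a vector $\mathbf{a}$ with $a_i=1$.

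If $b_i=0$, adding $(\bu^T\y)\bu$ to the fit $\X\bb$ keeps it in the column space of $\X$ and lowers its residual sum of squares by exactly $(\bu^T\y)^2$. Hence
\begin{equation}
R(\bb)-R(\bh)\geq(\bu^T\y)^2 \qquad\text{whenever } b_i=0. \label{key}
\end{equation}
So if any accepted model omits $i$, then $|\bu^T\y|\leq\hat\sigma\sqrt{\kappa_n}$. As $\bu^T\y=d\beta^t_i+\bu^T\be$, this implies
\[
\sqrt{n\mu_n}\,|\beta^t_i|\leq|\bu^T\be|+\hat\sigma\sqrt{\kappa_n}.
\]
The right side has mean at most $\sigma(1+\sqrt{\kappa_n})$, because $E(\bu^T\be)^2=E\hat\sigma^2=\sigma^2$. Apply Markov's inequality and sum over $i\in S$: with probability at least $1-\delta_n$, every accepted model contains $S$. In that case the \textsc{cmc} selects $S$ provided $S$ is accepted. Since $R(\bh_S)\leq R(\bt)$, we obtain from (\ref{facts}) that
\begin{equation}
P(\bc=\bh_S)\geq P\{\lambda(\bh_S)\leq\kappa_n\}-\delta_n\geq1-\alpha_n-\delta_n\rightarrow1. \label{final}
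\end{equation}
Finally, $\bh_S$ is unbiased for $\bt$ and its coordinates have variance at most $\sigma^2/(n\mu_n)\to0$. It therefore converges in probability to $\bt$, and by (\ref{final}) so does $\bc$. \hfill $\Box$

\bigskip

\noindent {\bf Proof of Corollary \ref{cor1}.}
The \textsc{cmc} can select $S$ only if $S$ is accepted. By this and the first inequality in (\ref{final}), $P(\bc=\bh_S)$ is within $\delta_n$ of $P\{\lambda(\bh_S)\leq\kappa_n\}$. Here $\kappa_n\to\chi^2_{1-\alpha,q}$, so $\delta_n\to0$. Moreover, $\lambda(\bh_S)/r$ is the usual $F$ statistic for deleting the $r$ inactive variables, and has the $F_{r,n-q}$ distribution. Thus $\lambda(\bh_S)$ converges in distribution to $\chi^2_r$, whose distribution function is continuous, and the result follows. \hfill $\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Aitkin, M. A. (1974). Simultaneous inference and the choice of variable subsets in multiple regression. \emph{Technometrics}, 16, 221--227.

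\item Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

\item Bauer, P., P\"otscher, B. M. and Hackl, P. (1988). Model selection by multiple test procedures. \emph{Statistics}, 19, 39--44.

\item Beale, E. M. L., Kendall, M. G. and Mann, D. W. (1967). The discarding of variables in multivariate analysis. \emph{Biometrika}, 54, 357--366.

\item Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by $F$-testing. \emph{Statistica Sinica}, 25, 1637--1658.

\item Furnival, G. M. and Wilson, R. W. (1974). Regressions by leaps and bounds. \emph{Technometrics}, 16, 499--511.

\item Hocking, R. R. and Leslie, R. N. (1967). Selection of the best subset in regression analysis. \emph{Technometrics}, 9, 531--540.

\item Tsao, M. (2021). A constrained minimum method for model selection. \emph{Stat}, e387. We follow the preprint, \emph{A constrained minimum criterion for model selection}, arXiv:1911.03873, where the result is Theorem 2.1.

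\item Tsao, M. (2024a). Regression model selection via log-likelihood ratio and constrained minimum criterion. \emph{Canadian Journal of Statistics}, 52, 195--211. arXiv:2107.08529.

\item Tsao, M. (2024b). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.

\item Zheng, C., Ferrari, D. and Yang, Y. (2019). Model selection confidence sets by likelihood ratio testing. \emph{Statistica Sinica}, 29, 827--851. arXiv:1709.04342.

\end{list}

\end{document}
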